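\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sat}{\text{\sc Sat}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Voting rules that opinion leaders can implement\\
through supermajority influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an acyclic society of opinion leaders, mediators and followers, in which
an actor is convinced by a fraction $r>1/2$ of its predecessors and the collective
decision is taken by simple majority. When all mediators and followers have the
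least possible satisfaction, the society merely implements a voting rule among its
$n$ leaders. We ask which decisive simple games arise in this way and how many
layers they need, with no limit on the number of actors or on the in-degrees.

We characterize the implementable games for every $r>1/2$. All decisive games are
implementable if and only if $r\le 2/3$. The class shrinks strictly each time $r$
passes one of the values $2/3,3/4,4/5,\dots$, and only the weighted games remain at
$r=1$. For fixed $1/2<r\le2/3$, the number of layers needed in the worst case is
$\Theta(n)$.

The answer changes when undecided mediators pass on their own uniformly random
opinions and an arbitrarily small probability of error is allowed. Then every
decisive game is implementable for every $1/2<r<1$, and we determine its optimal
number of layers up to an absolute additive constant. The worst case is
$\frac12\log_\lambda n+O(1)$, where $\lambda=\max\{1/r,\,1/(2-2r)\}$. For $r<1$,
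allowing errors in the non-oblivious influence model changes neither the threshold
$2/3$ nor the linear order of the depth.

\smallskip
\noindent
\textbf{Keywords}
Opinion leader-follower model. Mediator. Decisive simple game. Satisfaction measure.
Supermajority. Circuit depth.
\end{abstract}

\section{Introduction}

In the opinion leader-follower model of van den Brink, Rusinowska and
Steffen~\cite{BRS11}, every actor starts with an opinion on a yes-no issue. A
follower gives up its opinion when a large enough fraction $r$ of its leaders holds
the opposite one, and afterwards the whole society votes by simple majority. The
model has been extended in three ways to societies with \emph{mediators}, who both
receive and exert influence. Molinero, Riquelme and Serna~\cite{MRS16} defined the
\emph{oblivious} and the \emph{non-oblivious} influence models, in which a mediator
transmits only the influence that comes from the leaders. Riquelme~\cite{Riq14}
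defined, for $r=1$, the \emph{opinion leader-follower through mediators} (OLFM)
systems, in which a mediator transmits its final decision.

Those works start from a society and study the \emph{satisfaction} of its actors,
that is, how often the collective decision agrees with their initial opinion. In
this paper we go in the opposite direction. If every mediator and follower has the
least possible satisfaction, the outcome of the general vote is determined by a
simple game among the leaders. \emph{Which voting rules can be hidden in this way
behind a majority vote, and how many layers of mediators does it take?} If
individual thresholds and the quota may be chosen freely, every simple game can be
represented~\cite{MRS15}. We keep the two constraints of the original model: a
common fraction value, here $r>1/2$, and a final vote by simple majority. We consider
the rules that treat both alternatives alike, the \emph{decisive} games.

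\begin{table}[t]
\centering\small
\begin{tabular}{c|c|c|c}
 & exact & with error $\eps$ & with error $\eps$\\
fraction value & (all three models) & (non-oblivious) & (OLFM)\\ \hline
$\frac12<r\le\frac23$ & all games & all games & all games\\
 & depth $\Theta(n)$ & depth $\Theta(n)$ & depth $\frac12\log_{1/r}n+O(1)$\\[2pt] \hline
$\frac{k-1}{k}<r\le\frac{k}{k+1}$, $k\ge3$ & $\cD_k\subsetneq\cD_{k-1}$ & not all games & all games\\
 & depth $O(kn)$ & & depth $\frac12\log_{1/(2-2r)}n+O(1)$\\[2pt] \hline
$r=1$ & weighted games & all games & all games\\
 & depth $1$ & depth $1$ & depth $1$
\end{tabular}
\caption{Implementable decisive games on $n$ players and their worst-case depth, for
fixed $r$ and $0<\eps<1/2$. The size of the society is unrestricted.\label{tab}}
\end{table}

Table~\ref{tab} collects the answers. We first show that the implementable games
form a strictly decreasing sequence of classes $\cD_2\supsetneq\cD_3\supsetneq\cdots$,
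with one step at each value $r=k/(k+1)$. Next we prove that, in the range
$1/2<r\le2/3$ where all decisive games are implementable, the worst-case depth lies
between
\[
\frac{n}{2\log_2\frac1{2r-1}}-O(\log n)\qquad\text{and}\qquad
\frac{n}{\log_2\frac r{2r-1}}+O(\log n).
\]
Finally, we show that the random opinions of the mediators are a resource for the
leaders. If they are passed on, and any positive probability of error is tolerated,
then all decisive games become implementable and the depth becomes logarithmic. The
base of the logarithm comes from two competing mechanisms, and it is smallest at
$r=2/3$.

The closest earlier results concern compositions of voting rules. The three-player
majority generates all decisive games~\cite{Pos41,Mon75}, which essentially gives
implementability for $r\le2/3$. Loeb~\cite{Loe95} proved that the number of
iterations needed in the worst case lies between $(\log_32-o(1))n$ and $n$. His
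lower bound counts formulas and depends on the bounded in-degree. Counting does not
apply in the same way here, since already one layer of followers gives doubly
exponentially many societies. In fact, unbounded in-degree can make a large
difference: for the hierarchies of weighted \emph{simple} majority councils studied
by Fishburn~\cite{Fis75}, Keiding~\cite{Kei84} obtained a logarithmic bound on the
height. We show that a linear lower bound holds under any fixed supermajority, with
arbitrary in-degrees and with a simple majority vote on top. The proof applies
Rademacher averages layer by layer, as is done for neural networks~\cite{BM02}, and
combines them with the Erd\H os--Ko--Rado theorem.

The relation between $k$-out-of-$(k+1)$ gates and $k$-wise intersecting families is
also known; see Cohen et al.~\cite{CDI13} and Kozachinskiy and Podolskii~\cite{KP20}.
It describes what one actor can do, and our classes $\cD_k$ arise from the vote among
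many actors. The device of narrowing down to two players and using them as Boolean
constants appears in~\cite{KP20} too. To separate the classes we break the ties of a
generic weighting, as in the magic square games of Taylor and Zwicker~\cite{TZ95}.
The electorate that we use for this, and the linear algebra in
Lemma~\ref{lem:separate}, also occur in the work of Moss and Pedersen~\cite{MP26} on
measurable majorities.

Section~\ref{sec:prelim} introduces the models and a way of building societies.
Section~\ref{sec:which} characterizes the implementable games, and
Section~\ref{sec:depth} bounds their depth. Section~\ref{sec:error} deals with
implementation with error. We close with some open problems.

\section{Preliminary concepts}
\label{sec:prelim}

Graphs are directed, without loops or multiple arcs, and $P(v)$ is the set of
predecessors of the vertex $v$. We write $[m]=\{1,\dots,m\}$. Logarithms without a
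subscript are in base $2$.

\subsection{Simple games}

A \emph{simple game} is a pair $\Gamma=(N,\cW)$, where $N$ is a set of $n$ players
and the family $\cW$ of \emph{winning} coalitions is closed under
supersets~\cite{TZ99}. The game is \emph{decisive} if, for every $X\subseteq N$,
exactly one of $X$ and $N\setminus X$ wins. A decisive game is \emph{weighted} if and
only if there is a probability distribution $w$ on $N$ with $w(X)>1/2$ for all
$X\in\cW$.

A family of coalitions is \emph{$k$-wise intersecting} if any $k$ of its members,
not necessarily distinct, have a common player. For $k=2$ we just say
\emph{intersecting}. The winning families of decisive games are precisely the maximal
intersecting families. In particular, every intersecting family is contained in the
winning family of a decisive game.

\subsection{Societies and implementation}

\begin{definition}
A \emph{society} is a pair $(G,r)$, where $G=(V,E)$ is an acyclic graph with an odd
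number of vertices, the \emph{actors}, and the \emph{fraction value} $r\in(1/2,1]$ is
rational. The set $N$ of \emph{players} consists of the actors without predecessors.
The \emph{depth} of an actor is the largest number of arcs on a path ending in it.
The depth of the society is the largest depth of an actor.
\end{definition}

The players are the opinion leaders and the independent actors. The other actors are
the mediators and the followers. Throughout the paper $n=|N|$ and $\delta=2r-1$.

For $v\notin N$ and $Y\subseteq V$, let $a_v(Y)=|P(v)\cap Y|/|P(v)|$. The
\emph{spread of influence} of $X\subseteq N$ is the set $F(X)\subseteq V$ defined
recursively by $F(X)\cap N=X$ and, for $v\notin N$,
\[
v\in F(X)\iff a_v(F(X))\ge r .
\]
This is the linear threshold process with the labels $\lceil r|P(v)|\rceil$ used
in~\cite{MRS16}. We say that $v$ \emph{accepts} $X$ when $v\in F(X)$. The rule of a
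follower with initial decision $b$, a fraction $a$ of whose predecessors say yes, is
\[
\rho(a,b)=\begin{cases}
1&\text{if } a\ge r,\\
0&\text{if } a\le 1-r,\\
b&\text{otherwise.}
\end{cases}
\]

\begin{definition}
Let $x\in\{0,1\}^V$ be an initial decision vector and let $X=\{i\in N\mid x_i=1\}$.
The final decision of a player $i$ is $c_i=x_i$. The final decision of an actor
$v\notin N$ is
\begin{itemize}
\item $c_v=\rho(a_v(F(X)),0)$ in the \emph{oblivious} model,
\item $c_v=\rho(a_v(F(X)),x_v)$ in the \emph{non-oblivious} model,
\item $c_v=\rho(a_v(\{u\mid c_u=1\}),x_v)$ in the \emph{OLFM} model.
\end{itemize}
In each model, the collective decision $C(x)$ is the majority value among all the
final decisions.
\end{definition}

The first two models are those of~\cite{MRS16} for the above labels. The third is
that of~\cite{Riq14} with a general fraction value. All three are monotonic. The last
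two coincide at depth $1$. In the OLFM model, complementing $x$ complements all the
final decisions.

\begin{definition}
A society with player set $N$ \emph{implements} the decisive game $(N,\cW)$ in a
given model if, for every $x\in\{0,1\}^V$, we have $C(x)=1$ exactly when
$\{i\in N\mid x_i=1\}\in\cW$.
\end{definition}

The satisfaction of an actor is $\Sat(v)=|\{x\mid C(x)=x_v\}|$. In a monotonic model
it equals $2^{|V|-1}$ plus the Banzhaf value of $v$~\cite{DS79,MRS16}. Hence $C$
depends only on the players if and only if all the other actors have the minimum
satisfaction $2^{|V|-1}$. Our first lemma shows that implementation does not depend
on the model.

\begin{lemma}\label{lem:models}
In each of the three models, a society implements the decisive game $(N,\cW)$ if and
only if $|F(X)|>|V|/2$ for every $X\in\cW$.
\end{lemma}

\begin{proof}
If all non-players start with $0$, then in each model $c_v=1$ exactly for
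$v\in F(X)$. So the condition is necessary.

Since $r>1/2$, induction on the depth shows that $F(X)$ and $F(N\setminus X)$ are
disjoint. Whatever the initial decisions of the non-players, we then have $c_v=1$ on
$F(X)$ and $c_v=0$ on $F(N\setminus X)$. This follows from disjointness in the first
two models, and from induction on the depth in the third. Under the stated condition,
$F(X)$ is a majority when $X$ wins, and $F(N\setminus X)$ is a majority when $X$
loses.
\end{proof}

\subsection{Schemes}

It is convenient to design societies with weighted arcs and to remove the weights
afterwards. A \emph{lottery} is a probability distribution with finite support and
rational probabilities.

\begin{definition}
A \emph{scheme} on $N$ is a finite sequence of \emph{nodes}. The first nodes are the
players, of depth $0$. Every other node $g$ is a \emph{gate}, and has a lottery $h_g$
on earlier nodes. The depth of $g$ is one more than the largest depth in the support
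of $h_g$. A player $i$ \emph{accepts} $X\subseteq N$ if $i\in X$. A gate $g$
\emph{accepts} $X$ if $h_g$ gives probability at least $r$ to the nodes that accept
$X$.
\end{definition}

Schemes on the same $N$ can be merged, so we speak of nodes without naming the scheme.

Given a scheme, a lottery $h$ on its nodes and a common multiple $L$ of all the
denominators, we build a society $S_L(h)$ with player set $N$. For every node $u$ we
create a list $K_u$ of $L$ new actors. If $i$ is a player, each member of $K_i$ has
$i$ as its only predecessor. If $g$ is a gate, the predecessors of each member of
$K_g$ are the first $Lh_g(u)$ members of $K_u$, for all $u$. Next, for every $u$, we
add $L^2h(u)$ \emph{final followers} with the same predecessors as the members of
$K_u$. If needed, one more follower of some player makes the number of actors odd.
We call the members of $K_u$ and the corresponding final followers the \emph{copies}
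of $u$. Nodes on which $h$ does not depend are omitted. Thus $S_L(h)$ has depth at
most $d+1$ when $h$ is supported on nodes of depth at most $d$.

\begin{lemma}\label{lem:scheme}
Let $\Gamma$ be a decisive game. If a node drawn from $h$ accepts each winning
coalition with probability greater than $1/2$, then $S_L(h)$ implements $\Gamma$ for
large $L$.
\end{lemma}

\begin{proof}
By induction, the copies of $u$ accept the same coalitions as $u$. There are $L^2$
final followers and $O(L)$ other actors, so Lemma~\ref{lem:models} applies.
\end{proof}

Our lower bounds hold for all acyclic societies. The societies in our upper bounds
can be made layered, with the same depth, by inserting gates whose lottery is
concentrated on one node. Several constructions use the following estimate:
\begin{equation}\label{eq:growth}
\lambda\ge\tfrac32,\quad m_0\ge3,\quad m_{t+1}\ge\lambda m_t-1\ \text{ for all }t
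\qquad\Longrightarrow\qquad m_t\ge2+\lambda^t .
\end{equation}
It holds because $m_{t+1}-2\ge\lambda(m_t-2)$.

\section{The implementable games}
\label{sec:which}

We start with the families that a single actor can accept. For gates with $k+1$
inputs the next lemma is known, in dual form~\cite[Proposition~4]{KP20}.

\begin{lemma}\label{lem:kwise}
Let $k\ge2$.
\begin{enumerate}
\item If $r>(k-1)/k$, the coalitions accepted by an actor form a $k$-wise
intersecting family.
\item If $r\le k/(k+1)$ and $\cA$ is $k$-wise intersecting, some node of depth
$O(kn)$ accepts every member of $\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $v\notin N$ accepts $X_1,\dots,X_k$. Each $X_j$ is rejected by at most a
fraction $1-r<1/k$ of $P(v)$, so some predecessor accepts all of them. Repeating the
argument, we reach a player who belongs to all of them.

For the second part, let $m_0=k$ and $m_{t+1}=m_t+\lfloor m_t/k\rfloor$. We claim that
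every subfamily of $\cA$ with at most $m_t$ members is accepted by a node of depth at
most $t$. For $t=0$ take a common player. If $m_t<|\cA'|\le m_{t+1}$, take the gate
whose lottery chooses a uniformly random subfamily of $\cA'$ of size $m_t$ and returns
its node. Each member of $\cA'$ is accepted with probability at least
$m_t/m_{t+1}\ge k/(k+1)\ge r$. This proves the claim. Finally,
$m_{t+1}\ge(1+\frac1{2k})m_t$ and $|\cA|\le2^n$.
\end{proof}

\begin{definition}
For $k\ge2$, a decisive game belongs to $\cD_k$ if there is a probability distribution
on $k$-wise intersecting families such that each winning coalition lies in the random
family with probability greater than $1/2$.
\end{definition}

As the inequalities are strict, the probabilities can be taken to be rational.

\begin{theorem}\label{the:char}
Let $k\ge2$ and $(k-1)/k<r\le k/(k+1)$. A decisive game is implementable with fraction
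value $r$ if and only if it belongs to $\cD_k$, and then depth $O(kn)$ suffices. It is
implementable with $r=1$ if and only if it is weighted, and then depth $1$ suffices.
\end{theorem}

\begin{proof}
Given an implementing society, consider the family accepted by a uniformly random
actor. Lemmas~\ref{lem:models} and~\ref{lem:kwise} show that the game is in $\cD_k$.
Conversely, replace each family in the distribution by the node given by
Lemma~\ref{lem:kwise}, and apply Lemma~\ref{lem:scheme}.

Let $r=1$. For each actor $v$ choose a player $i(v)$ from which $v$ can be reached.
Every coalition accepted by $v$ contains $i(v)$. If $w$ is the distribution of $i(v)$
for a uniformly random $v$, then $w(X)\ge|F(X)|/|V|>1/2$ for all winning $X$.
Conversely, rational weights give a lottery on the players to which
Lemma~\ref{lem:scheme} applies.
\end{proof}

It remains to see that the classes are different. We use the following obstruction.

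\begin{lemma}\label{lem:obstruction}
If a decisive game has winning coalitions $X_1,\dots,X_{2k}$ such that no player
belongs to more than $k$ of them, then it is not in $\cD_{k+1}$.
\end{lemma}

\begin{proof}
A $(k+1)$-wise intersecting family contains $X_j$ for at most $k$ indices $j$. So the
$2k$ probabilities add up to at most $k$.
\end{proof}

\begin{example}
Nine leaders form three committees $\{1,2,3\}$, $\{4,5,6\}$ and $\{7,8,9\}$. A
coalition wins if it has a majority in two committees. The winning coalitions
$\{1,2,4,5\}$, $\{2,3,5,6\}$, $\{1,3,7,8\}$ and $\{4,6,8,9\}$ contain each player at
most twice. Hence no society with $r>2/3$ implements this game.
\end{example}

\begin{lemma}\label{lem:separate}
For every $k\ge2$ there is a game in $\cD_k\setminus\cD_{k+1}$ with $\binom{2k}{k}$
players.
\end{lemma}

\begin{proof}
Let $N$ be the set of $k$-subsets of $[2k]$, and let $A_j=\{T\in N\mid j\in T\}$ for
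$j\in[2k]$. The family $\cA=\{A_1,\dots,A_{2k}\}$ is $k$-wise intersecting, and each
player is in exactly $k$ of its members. Let $\chi(X)\in\{-1,1\}^N$ be the vector that
equals $1$ exactly on $X$, and let $U$ be the real span of the vectors $\chi(A_j)$.

We claim that the only vectors of $\{-1,1\}^N$ in $U$ are the $\pm\chi(A_j)$. Let
$y=\sum_j\beta_j\chi(A_j)$ be such a vector, so that
\[
y_T=\sum_{j\in T}\beta_j-\sum_{j\notin T}\beta_j .
\]
Exchanging $i\in T$ with $j\notin T$ shows that $\beta_i-\beta_j\in\{-1,0,1\}$ for all
$i,j$. Adding a constant to all the $\beta_j$ does not change $y$, so we may assume
that $\beta$ is the indicator of a set $J$. Replacing $J$ by its complement changes $y$
to $-y$, so we may assume that $|J|\le k$. For $T\supseteq J$ we get $y_T=|J|$.
Therefore $|J|=1$, which proves the claim.

Since $|A_j|=n/2$, the all-ones vector lies in $U^\perp$. For each $X$ with
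$\chi(X)\notin U$, the vectors of $U^\perp$ orthogonal to $\chi(X)$ form a proper
subspace of $U^\perp$. So we can choose a strictly positive $w\in U^\perp$ outside all
these subspaces, and normalize it to $w(N)=1$. The coalitions of weight exactly $1/2$
are then the $A_j$ and their complements. Define
\[
\cW=\{X\subseteq N\mid w(X)>1/2\}\cup\cA .
\]
This family is closed under supersets because $w$ is strictly positive. The game is
decisive because no two members of $\cA$ are complementary. By
Lemma~\ref{lem:obstruction} it is not in $\cD_{k+1}$.

Now choose the family $\cA$ with probability $\alpha>0$, and the family of all
coalitions containing the player $T$ with probability $(1-\alpha)w_T$. Each $A_j$ is
covered with probability $(1+\alpha)/2$. Any other winning $X$ is covered with
probability $(1-\alpha)w(X)$, which exceeds $1/2$ when $\alpha$ is small. So the game
is in $\cD_k$.
\end{proof}

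\begin{theorem}\label{the:strict}
The class $\cD_2$ contains all decisive games, the inclusions
$\cD_2\supsetneq\cD_3\supsetneq\cdots$ are strict, and $\bigcap_k\cD_k$ is the class of
weighted decisive games.
\end{theorem}

\begin{proof}
The winning family of a decisive game is intersecting, which gives the first statement.
The inclusions follow from the definition, and they are strict by
Lemma~\ref{lem:separate}. A decisive game is weighted exactly when it satisfies the
definition of $\cD_k$ with families whose members all share a player. Such families
are $k$-wise intersecting for all $k$, and for $k\ge2^n$ there are no others.
\end{proof}

\section{The depth of exact implementation}
\label{sec:depth}

In this section $1/2<r\le2/3$. Let $D_r(n)$ be the least $d$ such that every decisive
game on $n$ players is implemented by a society with fraction value $r$ and depth at
most $d$.

We use two known tools. The Erd\H os--Ko--Rado theorem~\cite{EKR61} states that, for
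$s\le n/2$, an intersecting family contains at most a fraction $s/n$ of the
$s$-subsets of $N$. The \emph{Rademacher average} of a bounded set
$A\subseteq\mathbb R^M$ is
\[
R(A)=\frac1M\,\EE\,\sup_{a\in A}\sum_{j=1}^M\xi_ja_j ,
\]
where the $\xi_j$ are independent uniform signs. It has the following
properties~\cite[Lemmas 26.7, 26.9 and 26.2]{SB14}.
\begin{itemize}
\item[(R1)] $R(\conv A)=R(A)$.
\item[(R2)] If a $K$-Lipschitz function is applied to every coordinate of every vector
of $A$, the resulting set has Rademacher average at most $K\,R(A)$.
\item[(R3)] If $X_1,\dots,X_M$ are independent copies of $X$ and $\Phi$ is a uniformly
bounded class of functions, then
\[
\EE\sup_{\varphi\in\Phi}\Big(\frac1M\sum_{j=1}^M\varphi(X_j)-\EE\varphi(X)\Big)
\le2\,\EE\,R\big(\{(\varphi(X_1),\dots,\varphi(X_M))\mid\varphi\in\Phi\}\big).
\]
\end{itemize}

The idea of the lower bound is as follows. A sparse random sample of coalitions of size
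$s<n/2$ is nearly intersecting, so almost all of them can be declared winning. No actor
accepts more than a fraction $s/n$ of all the $s$-subsets. An actor of small depth
cannot do much better on the sample, however many predecessors it has.

\begin{lemma}\label{lem:hard}
Let $1\le s<n/2$ and $d\ge0$ be integers, and put
\[
\pi=\binom{n-s}{s}\Big/\binom ns,\qquad
\eta=4\sqrt n\,\big(\pi\,\delta^{-2d}\big)^{1/3}.
\]
There are a decisive game $(N,\cW)$ and a distribution $\mu$ on $\cW$ with the following
property. In every society with player set $N$ and fraction value $r$, each actor of
depth at most $d$ accepts a coalition drawn from $\mu$ with probability at most
$s/n+\eta$.
\end{lemma}

\begin{proof}
We may assume that $s/n+\eta<1$.

\smallskip\noindent
\textbf{Step 1: a continuous relaxation.}
Let $\psi(y)=\max\{-1,\min\{1,y/\delta\}\}$. Let $\Phi_0$ consist of the zero function
and, for $i\in N$, the function $\varphi_i$ on coalitions that equals $1$ if $i\in X$
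and $-1$ otherwise. Define
\[
\Phi_{t+1}=\{\psi\circ\theta\mid\theta\in\conv\Phi_t\}.
\]
Since $\psi$ fixes $-1$, $0$ and $1$, every $\Phi_t$ contains $\Phi_0$. By induction,
every $\varphi\in\Phi_t$ takes values in $[-1,1]$, is nondecreasing, and satisfies
$\varphi(N\setminus X)=-\varphi(X)$.

For each actor $v$ of depth at most $t$, some $\varphi\in\Phi_t$ equals $1$ on all the
coalitions accepted by $v$. For a player $i$ take $\varphi_i$. Otherwise, let $\theta$ be
the average of the functions of $\Phi_{t-1}$ that correspond, by induction, to the
predecessors of $v$. If $v$ accepts $X$, then $\theta(X)\ge r-(1-r)=\delta$, and so
$\psi(\theta(X))=1$.

Write $\varphi^+=\max\{\varphi,0\}$. If $X\cap Y=\emptyset$, then
$\varphi(Y)\le\varphi(N\setminus X)=-\varphi(X)$. Hence the coalitions on which $\varphi$
is positive form an intersecting family. For a uniformly random $s$-subset $X$ and all
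$\varphi\in\Phi_d$, the Erd\H os--Ko--Rado theorem gives
\begin{equation}\label{eq:ekr}
\EE\,\varphi^+(X)\le s/n .
\end{equation}

\smallskip\noindent
\textbf{Step 2: sampling.}
Let $M=\lceil(\delta^{-d}/\pi)^{2/3}\rceil$, and draw independent uniform $s$-subsets
$X_1,\dots,X_M$. Put
\[
\Delta=\sup_{\varphi\in\Phi_d}\Big(\frac1M\sum_{j=1}^M\varphi^+(X_j)-\EE\,\varphi^+(X)\Big).
\]
We have $\Delta\ge0$ because $\Phi_d$ contains the zero function. On any sample, the
Rademacher average of $\Phi_0$ is at most
\[
\Big(\sum_{i\in N}\EE\Big[\frac1M\sum_{j}\xi_j\varphi_i(X_j)\Big]^2\Big)^{1/2}=\sqrt{n/M}.
\]
By (R1) and (R2), that of $\{\varphi^+\mid\varphi\in\Phi_d\}$ is at most
$\delta^{-d}\sqrt{n/M}$. By (R3), $\EE\Delta\le2\delta^{-d}\sqrt{n/M}$.

Call an index $j$ \emph{bad} if $X_j$ is disjoint from another set of the sample, and let
$\beta$ be the fraction of bad indices. Two independent $s$-subsets are disjoint with
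probability $\pi$, so $\EE\beta\le M\pi$. Since $M\le2(\delta^{-d}/\pi)^{2/3}$,
\[
\EE(\Delta+\beta)\le(2\sqrt n+2)\big(\pi\,\delta^{-2d}\big)^{1/3}\le\eta .
\]

\smallskip\noindent
\textbf{Step 3: the game.}
Fix a sample with $\Delta+\beta\le\eta$. In particular $\beta<1$. The sets whose index is
not bad form an intersecting family, which we extend to a decisive game. Let $\mu$ be the
distribution of $X_j$, for $j$ uniform among the indices that are not bad. By Step~1
and~\eqref{eq:ekr}, an actor of depth at most $d$ accepts $X_j$ for at most
$(s/n+\Delta)M$ indices. Its acceptance probability under $\mu$ is therefore at most
\[
\frac{s/n+\Delta}{1-\beta}\le\frac sn+\Delta+\beta\le\frac sn+\eta ,
\]
where the first inequality holds because $s/n+\Delta+\beta\le1$.
\end{proof}

For the upper bound, fix a decisive game $(N,\cW)$. A node is a \emph{witness} for a
nonempty set $A\subseteq N$ if it accepts every winning coalition that meets $A$. A
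player $i$ is a witness for $\{i\}$.

\begin{lemma}\label{lem:pair}
Let $\kappa=r/\delta$. Every pair of players has a witness of depth at most
$\lceil\log n\rceil+2+\lceil n/\log\kappa\rceil$.
\end{lemma}

\begin{proof}
Note that $\kappa\ge2$. Let the pair be $\{i,j\}$. Call a node \emph{good} for
$\cA\subseteq\cW$ if it accepts every member of $\cA$ that contains $i$, and every member
of $\cW$ that contains $j$. A node that is good for $\cW$ is a witness for $\{i,j\}$.

For $\cA=\{B\}$, take a binary tree of depth at most $\lceil\log n\rceil$ whose leaves are
the players of $B$. Make each internal node a gate that gives probability $1/3$ to each
child and $1/3$ to $j$. Since $r\le2/3$, the root accepts $B$, and it accepts every
coalition that contains $j$ and meets $B$. All winning coalitions meet $B$, so the root is
good for $\{B\}$.

Suppose that all families of size at most $m$ have good nodes, and let
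$m<|\cA|\le\kappa m$. Take a gate whose lottery returns $i$ with probability $1-r$, and
otherwise returns the good node of a uniformly random subfamily of $\cA$ of size $m$. A
winning coalition containing $j$ is accepted with probability at least $r$. A member of
$\cA$ containing $i$ is accepted with probability at least $1-r+r/\kappa=r$. So the gate is
good for $\cA$.

Thus each further level replaces $m$ by $\lfloor\kappa m\rfloor$. After two levels
$m\ge4$. By~\eqref{eq:growth}, another $\lceil n/\log\kappa\rceil$ levels give
$m\ge2^n\ge|\cW|$.
\end{proof}

\begin{theorem}\label{the:depth}
For $1/2<r\le2/3$ and $n\ge3$,
\[
\frac{n-8\log n-11}{2\log(1/\delta)}\;<\;D_r(n)\;\le\;\frac{n}{\log(r/\delta)}+3\log n+7 .
\]
In particular, $D_r(n)=\Theta(n)$ for each fixed $r$ in this range.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $d=D_r(n)$ and suppose that the inequality fails, that is,
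$\delta^{-2d}\le2^{n-11}n^{-8}$. Apply Lemma~\ref{lem:hard} with
$s=\lfloor(n-1)/2\rfloor$. As $n-2s\in\{1,2\}$, we have $\binom{n-s}{s}\le n^2$. Also
$\binom ns\ge\frac12\binom n{\lfloor n/2\rfloor}\ge2^n/(4n)$. Hence $\pi\le4n^32^{-n}$ and
\[
\eta\le4\sqrt n\,\big(2^{-9}n^{-5}\big)^{1/3}\le\frac1{2n}\le\frac12-\frac sn .
\]
So in every society of depth at most $d$, the expectation of $|F(X)|$ under $\mu$ is at
most $|V|/2$. By Lemma~\ref{lem:models}, none of these societies implements the game. This
contradicts the definition of $d$.

\emph{Upper bound.} Suppose that all nonempty sets of at most $m$ players have witnesses,
and let $m<|A|\le3m/2$. Take the gate whose lottery returns the witness of a uniformly
random $m$-subset of $A$. A winning coalition that meets $A$ meets this subset with
probability at least $m/|A|\ge2/3\ge r$. So the gate is a witness for $A$. We start from
Lemma~\ref{lem:pair}. One more level gives $m=3$ and, by~\eqref{eq:growth}, another
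$\lceil\log_{3/2}n\rceil$ levels give a witness for $N$. This node accepts all the winning
coalitions. Lemma~\ref{lem:scheme} yields a society of depth at most
\[
\lceil\log n\rceil+\lceil n/\log\kappa\rceil+\lceil\log_{3/2}n\rceil+4
\le\frac n{\log\kappa}+3\log n+7 .\qedhere
\]
\end{proof}

\section{Implementation with error}
\label{sec:error}

The satisfaction measure gives the same weight to all initial decision vectors. This
suggests a relaxation in which the opinions of the leaders are still arbitrary, while
those of the other actors are random. Throughout this section $0<\eps<1/2$.

\begin{definition}
A society \emph{$\eps$-implements} the decisive game $(N,\cW)$ in a given model if the
following holds for every $X\subseteq N$. When the players with initial decision $1$ are
those of $X$, and the other initial decisions are independent uniform bits, then with
probability at least $1-\eps$ the collective decision is $1$ if $X\in\cW$ and $0$
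otherwise.
\end{definition}

In the oblivious model this is the same as implementation, so we study the other two
models. For $r<1$ let
\[
\lambda=\max\Big\{\frac1r,\ \frac1{2-2r}\Big\}.
\]
The first term is the maximum for $r\le2/3$, and the second for $r\ge2/3$. Thus
$\lambda\ge3/2$, with equality only at $r=2/3$. For a uniform bit $b$, the probability
that $\rho(a,b)=1$ is $0$ for $a\le1-r$, is $1/2$ for $1-r<a<r$, and is $1$ for $a\ge r$.
Therefore
\begin{equation}\label{eq:slope}
\Pr[\rho(a,b)=1]\le\lambda a\qquad\text{for all }a\in[0,1].
\end{equation}

\subsection{The OLFM model}

Here the depth is governed by the \emph{load} of the game, a parameter that Naor and
Wool~\cite{NW98} studied for quorum systems:
\[
\ell(\Gamma)=\min_{\mu}\max_{i\in N}\Pr_{X\sim\mu}[i\in X]=\max_{p}\min_{X\in\cW}p(X).
\]
The minimum is over distributions $\mu$ on $\cW$, and the maximum over distributions $p$ on
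$N$. The equality is linear programming duality, and an optimal $p$ can be taken rational.

A large group of undecided mediators splits almost evenly, so it behaves like a single
actor with opinion $1/2$. We record this by giving each node $u$ a \emph{value}
$\val_u(X)\in\{0,\frac12,1\}$. For a lottery $h$, write
$\bar h(X)=\sum_uh(u)\val_u(X)$. A player has value $1$ if it belongs to $X$, and $0$
otherwise. A gate $g$ has value $1$ if $\bar h_g(X)>r$, or if $h_g$ gives probability at
least $r$ to the nodes of value $1$. Otherwise $g$ has value $1/2$ if $\bar h_g(X)>1-r$,
and value $0$ if not.

\begin{lemma}\label{lem:random}
Let $\Gamma=(N,\cW)$ be decisive. If $\bar h(X)>1/2$ for all $X\in\cW$, then $S_L(h)$
$\eps$-implements $\Gamma$ in the OLFM model for large $L$.
\end{lemma}

\begin{proof}
By the symmetry between the two alternatives, it suffices to consider a fixed $X\in\cW$.
Choose $\gamma>0$ smaller than $\bar h(X)-1/2$ and than every positive number of the form
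$\bar h_g(X)-r$ or $\bar h_g(X)-(1-r)$. A \emph{block} is a nonempty set that consists
either of the first $Lh_g(u)$ members of some $K_u$, or of the final followers of some $u$.
The number of blocks is bounded independently of $L$, and their sizes tend to infinity. So,
with probability tending to $1$, at least a fraction $1/2-\gamma$ of every block has initial
decision $1$. Assume that this happens.

We show by induction that each copy $v$ of a node $u$ has $c_v=1$ if $\val_u(X)=1$, and
$c_v\ge x_v$ if $\val_u(X)=1/2$. This is clear when $u$ is a player. Let $u=g$ be a gate,
and let $a$ be the fraction of $P(v)$ with final decision $1$. By induction,
$a\ge\bar h_g(X)-\gamma$, and $a$ is at least the probability that $h_g$ gives to the nodes
of value $1$. If $g$ has value $1$, then $a\ge r$ and $c_v=1$. If $g$ has value $1/2$, then
$a>1-r$ and $c_v\ge x_v$.

Hence at least $(\bar h(X)-\gamma)L^2$ of the $L^2+O(L)$ actors decide $1$. For large $L$
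they are a majority.
\end{proof}

The next lemma uses an undecided group to turn a tie into a strict advantage for the winning
side.

\begin{lemma}\label{lem:lift}
Let $r<1$, let $(N,\cW)$ be decisive, and let $h$ be a lottery on nodes of depth at most $d$.
There is a lottery $h'$ on nodes of depth at most $d+1$ such that $\bar h'(X)>1/2$ for every
$X\in\cW$ with $\bar h(X)\ge1/2$.
\end{lemma}

\begin{proof}
Choose a rational $\tau$ with $\delta<\tau<1$ and $\tau(1-2/n)<\delta$. For $B\in\cW$, let
$g_B$ be the gate whose lottery returns a uniform player of $B$ with probability $\tau$, and
otherwise follows $h$. Let $X\in\cW$ with $\bar h(X)\ge1/2$. Since $X$ meets $B$,
\[
\bar h_{g_B}(X)\ge\frac{1-\tau}2+\frac\tau n>\frac{1-\delta}2=1-r .
\]
So every $g_B$ has value at least $1/2$. For $B=X$ the mean is at least $(1+\tau)/2>r$, and
the value is $1$. Let $h'$ be uniform on the gates $g_B$.
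\end{proof}

\begin{theorem}\label{the:olfm}
Let $1/2<r<1$, $0<\eps<1/2$, and let $\Gamma$ be a decisive game with load $\ell$. Some society
with fraction value $r$ $\eps$-implements $\Gamma$ in the OLFM model. The least depth $d$ of
such a society satisfies
\[
\log_\lambda(1/\ell)-4\le d\le\log_\lambda(1/\ell)+8 .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Draw $X$ from an optimal distribution $\mu$, and draw the other initial
decisions independently. Each player decides $1$ with probability at most $\ell$. As the graph
is acyclic, for $v\notin N$ the bit $x_v$ is independent of the final decisions in $P(v)$.
By~\eqref{eq:slope} and induction, every actor decides $1$ with probability at most
$\lambda^d\ell$. On the other hand, with probability greater than $1/2$, more than half of the
actors decide $1$. Hence $\lambda^d\ell\ge1/4$. The bound follows since $\log_\lambda4<4$.

\emph{Upper bound.} Let $b=1$ if $r\le2/3$, and $b=1/2$ if $r>2/3$. A \emph{$b$-witness} for a
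nonempty $A\subseteq N$ is a node with value at least $b$ on every winning coalition that meets
$A$. We first build $b$-witnesses for the sets with at most three players.

\smallskip\noindent
\textbf{Case 1:} $r\le2/3$.

A player is a $1$-witness for its own singleton. Given a pair $\{i,j\}$, apply
Lemma~\ref{lem:lift} to the uniform lottery on $i$ and $j$, obtaining $h'$. Let $g_i$ be the
gate whose lottery returns $i$ with probability $\delta$ and otherwise follows $h'$. Define
$g_j$ in the same way. If $X\in\cW$ meets $\{i,j\}$, then $\bar h'(X)>1/2$. So the mean at $g_i$
exceeds $(1-\delta)/2=1-r$, and it exceeds $(1+\delta)/2=r$ if $i\in X$. The same holds for $j$.
Thus one of $g_i,g_j$ has value $1$ and the other has value at least $1/2$. Since $3/4>r$, the
gate with the uniform lottery on $g_i$ and $g_j$ is a $1$-witness for $\{i,j\}$, of depth $3$.
Since $2/3\ge r$, the gate with the uniform lottery on the witnesses of the three pairs in a
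triple is a $1$-witness for the triple, of depth $4$.

\smallskip\noindent
\textbf{Case 2:} $r>2/3$.

For $|A|\le3$, the gate with the uniform lottery on $A$ has mean at least $1/3>1-r$ on every
coalition that meets $A$. It is a $\frac12$-witness of depth $1$.

\smallskip
In both cases, suppose that all nonempty sets of at most $m$ players have $b$-witnesses, and let
$m<|A|<\lambda m$. Take the gate whose lottery returns the $b$-witness of a uniformly random
$m$-subset of $A$. On a winning coalition that meets $A$, its mean is at least
$bm/|A|>b/\lambda$. Now $b/\lambda=r$ in Case~1, and $b/\lambda=1-r$ in Case~2. So the gate is a
$b$-witness for $A$. Each level thus replaces $m$ by $\lceil\lambda m\rceil-1$.
By~\eqref{eq:growth}, after
\[
t=\lceil\log_\lambda(2/\ell)\rceil\le\log_\lambda(1/\ell)+3
\]
further levels, all nonempty sets of at most $\lceil2/\ell\rceil$ players have $b$-witnesses.

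Let $p$ be a rational distribution on $N$ with $p(X)\ge\ell$ for all $X\in\cW$. Let $A$ be the set
of players obtained in $\lceil2/\ell\rceil$ independent draws from $p$, and let $h$ be the lottery
that returns the $b$-witness of $A$. A winning $X$ misses $A$ with probability at most
$e^{-2}<1/3$. Hence $\bar h(X)>2b/3$.

In Case~1, Lemma~\ref{lem:random} applies to $h$ and gives a society of depth at most $t+5$. In
Case~2 we have $\bar h(X)>1/3>1-r$, so the gate with lottery $h$ has value at least $1/2$ on all
of $\cW$. We apply Lemma~\ref{lem:lift} to the lottery concentrated on this gate, and then
Lemma~\ref{lem:random}. This gives depth at most $t+4$.
\end{proof}

The error $\eps$ affects only the number of actors in this construction.

\begin{corollary}
For $1/2<r<1$ and $0<\eps<1/2$, the depth needed to $\eps$-implement all decisive games on $n$
players in the OLFM model is $\frac12\log_\lambda n+O(1)$, with an absolute implied constant.
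\end{corollary}

\begin{proof}
We recall the bounds on the load from~\cite{NW98}. If $X$ and $Y$ are drawn independently from an
optimal $\mu$, then $1\le\EE|X\cap Y|\le n\ell^2$. So $1/\ell\le\sqrt n$. For $n\ge7$, let $Q$ be
the largest power of $2$ with $Q^2+Q+1\le n$, so that $Q>\sqrt n/3$. Extend the lines of a
projective plane of order $Q$ to a decisive game on $n$ players. The uniform distribution on the
lines gives $\ell<1/Q$. Now apply Theorem~\ref{the:olfm}.
\end{proof}

\subsection{The non-oblivious model}

In the non-oblivious model an undecided mediator votes according to its own opinion, but does not
pass it on. For $r<1$, this is enough to lose both gains of Theorem~\ref{the:olfm}.

\begin{theorem}\label{the:nonobl}
Let $0<\eps<1/2$. The following statements hold in the non-oblivious model.
\begin{enumerate}
\item If $1/2<r\le2/3$ and $n$ is large enough, some decisive game on $n$ players cannot be
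$\eps$-implemented with depth at most $n/(400\log(1/\delta))$.
\item If $2/3<r<1$, some decisive game cannot be $\eps$-implemented with any depth.
\item If $r=1$, every decisive game can be $\eps$-implemented with depth $1$. The same society
works in the OLFM model.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r<1$. Suppose that a society $\eps$-implements a game, and that each of its actors accepts
with probability at most $\alpha$ a coalition $X$ drawn from some distribution on $\cW$. Then
$\EE\,a_v(F(X))\le\alpha$ for all $v\notin N$. By~\eqref{eq:slope}, each actor decides $1$ with
probability at most $\lambda\alpha$. As in Theorem~\ref{the:olfm}, it follows that
$\lambda\alpha\ge1/4$. For the first two statements we give games that violate this inequality.

For the first, apply Lemma~\ref{lem:hard} with $s=\lfloor n/10\rfloor$ and
$d=\lfloor n/(400\log(1/\delta))\rfloor$. For large $n$ we have
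$\pi\le(1-s/n)^s\le2^{-n/100}$, while $\delta^{-2d}\le2^{n/200}$. So we can take
$\alpha=1/10+o(1)<1/8$. As $\lambda<2$, we get $\lambda\alpha<1/4$.

For the second, choose an integer $m>8\lambda$ and take the $2$-subsets of $[m]$ as players. Let
$X_j$ be the set of players containing $j$. Any two of $X_1,\dots,X_m$ meet, so they are all
winning in some decisive game. No three of them have a common player. By Lemma~\ref{lem:kwise},
an actor accepts at most two of them. The uniform distribution on these coalitions gives
$\alpha=2/m<1/(4\lambda)$.

Finally, let $r=1$. For each $B\in\cW$ create $L$ followers with predecessor set $B$, and add one
more follower if the number of actors is even. Let $X\in\cW$. The followers created for $B=X$ all
decide $1$. Since $X$ meets every $B\in\cW$, the followers in the other groups satisfy
$c_v\ge x_v$. By the law of large numbers, the collective decision is $1$ with probability tending
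to $1$ as $L$ grows. At depth $1$ the two models coincide, so the case of a losing $X$ follows by
symmetry.
\end{proof}

\section{Conclusions and open problems}

We have determined which decisive voting rules a set of opinion leaders can implement through an
acyclic society with a fraction value $r>1/2$ and a final majority vote. The value $r=2/3$ plays two
roles. It is the largest fraction value for which all decisive games are exactly implementable. It is
also the value at which implementation with error in the OLFM model needs asymptotically the most
layers. The three models of mediation agree on exact implementation, but they differ when errors are
allowed: for fixed $r\le2/3$, the worst-case depth is logarithmic if mediators pass on their own
opinions, and linear if they do not.

Three problems remain open. The first is the leading constant in Theorem~\ref{the:depth}. The ratio
between the leading terms of our bounds is less than $4$, and it tends to $2$ as $r$ approaches $1/2$.
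The second is the worst-case depth of the games in $\cD_k$ for $k\ge3$. We only have the upper bound
$O(kn)$, because the hard games of Lemma~\ref{lem:hard} need not belong to $\cD_k$. The third concerns
the number of actors, which we have not tried to bound and which can be exponential in our
constructions. It would be interesting to know which games admit shallow societies of polynomial size.

\begin{thebibliography}{99}

\bibitem{BM02}
P.~L. Bartlett and S.~Mendelson.
\newblock Rademacher and Gaussian complexities: risk bounds and structural results.
\newblock {\em Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem{CDI13}
G.~Cohen, I.~B. Damg{\aa}rd, Y.~Ishai, J.~K\"olker, P.~B. Miltersen, R.~Raz, and R.~D. Rothblum.
\newblock Efficient multiparty protocols via log-depth threshold formulae.
\newblock In {\em Advances in Cryptology -- CRYPTO 2013}, pages 185--202. Springer, 2013.

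\bibitem{DS79}
P.~Dubey and L.~S. Shapley.
\newblock Mathematical properties of the Banzhaf power index.
\newblock {\em Mathematics of Operations Research}, 4(2):99--131, 1979.

\bibitem{EKR61}
P.~Erd\H{o}s, C.~Ko, and R.~Rado.
\newblock Intersection theorems for systems of finite sets.
\newblock {\em Quarterly Journal of Mathematics}, 12:313--320, 1961.

\bibitem{Fis75}
P.~C. Fishburn.
\newblock Three-valued representative systems.
\newblock {\em Mathematical Systems Theory}, 9:265--280, 1975.

\bibitem{Kei84}
H.~Keiding.
\newblock Heights of simple games.
\newblock {\em International Journal of Game Theory}, 13:15--26, 1984.

\bibitem{KP20}
A.~Kozachinskiy and V.~Podolskii.
\newblock Multiparty Karchmer--Wigderson games and threshold circuits.
\newblock arXiv:2002.07444, 2020.

\bibitem{Loe95}
D.~E. Loeb.
\newblock A new proof of Monjardet's median theorem.
\newblock arXiv:math/9502223, 1995.

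\bibitem{MRS15}
X.~Molinero, F.~Riquelme, and M.~Serna.
\newblock Cooperation through social influence.
\newblock {\em European Journal of Operational Research}, 242(3):960--974, 2015.

\bibitem{MRS16}
X.~Molinero, F.~Riquelme, and M.~Serna.
\newblock Measuring satisfaction in societies with opinion leaders and mediators.
\newblock arXiv:1605.04399, 2016.

\bibitem{Mon75}
B.~Monjardet.
\newblock \'El\'ements ipsoduaux du treillis distributif libre et familles de Sperner ipsotransversales.
\newblock {\em Journal of Combinatorial Theory, Series A}, 19:160--176, 1975.

\bibitem{MP26}
L.~S. Moss and A.~P. Pedersen.
\newblock The logic of measurable majorities.
\newblock arXiv:2606.25954, 2026.

\bibitem{NW98}
M.~Naor and A.~Wool.
\newblock The load, capacity, and availability of quorum systems.
\newblock {\em SIAM Journal on Computing}, 27(2):423--447, 1998.

\bibitem{Pos41}
E.~L. Post.
\newblock {\em The two-valued iterative systems of mathematical logic}.
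\newblock Princeton University Press, 1941.

\bibitem{Riq14}
F.~Riquelme.
\newblock Satisfaction in societies with opinion leaders and mediators: properties and an axiomatization.
\newblock arXiv:1405.3460, 2014.

\bibitem{SB14}
S.~Shalev-Shwartz and S.~Ben-David.
\newblock {\em Understanding machine learning: From theory to algorithms}.
\newblock Cambridge University Press, 2014.

\bibitem{TZ95}
A.~Taylor and W.~Zwicker.
\newblock Simple games and magic squares.
\newblock {\em Journal of Combinatorial Theory, Series A}, 71:67--88, 1995.

\bibitem{TZ99}
A.~Taylor and W.~Zwicker.
\newblock {\em Simple games: Desirability relations, trading, pseudoweightings}.
\newblock Princeton University Press, 1999.

\bibitem{BRS11}
R.~van~den Brink, A.~Rusinowska, and F.~Steffen.
\newblock Measuring power and satisfaction in societies with opinion leaders: dictator and opinion leader properties.
\newblock {\em Homo Oeconomicus}, 28(1--2):161--185, 2011.

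\end{thebibliography}

\end{document}
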